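# Optimal Convergence Rate and Noise Robustness with Controllability Constraints in Directed Laplacian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how robust a directed Laplacian network with $n$ nodes, $m$ leaders and edge weights in $(0,1]$ can be under a strong structural controllability constraint. Among networks that are controllable for all positive weights, the best convergence rate to consensus is $\Theta(\log\log n)$ for one leader and $\Theta(m\log n/\log m)$ for $2\le m\le n$. The rate is therefore unbounded for every fixed number of leaders. Our fast networks use nonuniform weights. If the strong structurally controllable subspace must have dimension at least $\delta\ge m$, the least steady-state disagreement under white noise is $\frac12\ln\frac{n}{n-\delta+m}$, up to an absolute additive constant. Zero forcing edge augmentation with unit weights attains this value, up to such a constant, from every graph whose derived set has size $\delta$. The impossibility bounds apply to the true controllable dimension.

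**Keywords:** Edge augmentation, strong structural controllability, algebraic connectivity, $H_2$ norm.

## I. Introduction

Links are added to a multi-agent network to make it more robust, but they can destroy its controllability. Abbas, Shabbir, Yazıcıoğlu and Koutsoukos [1] showed how to add as many edges as possible to a directed network while keeping the zero forcing (ZF) bound on the dimension of its strong structurally controllable subspace (SSCS). They left the joint optimization of robustness and controllability for future work.

Two obstacles separate their result from that goal. The ZF bound can be far below the true dimension. Also, the edge count is an unreliable proxy for robustness, because an extra directed edge can slow consensus down [6]. We optimize two standard robustness measures directly, under the true controllability constraint and with weights in $(0,1]$. The results are as follows.

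1) The optimal convergence rate of a strong structurally controllable (SSC) network is $\Theta(\log\log n)$ with one leader and $\Theta(m\log n/\log m)$ with $m\ge2$ leaders (Theorem 4.1). A second leader thus improves the optimum exponentially.

2) If the dimension of SSCS must be at least $\delta$, the optimal squared $H_2$ norm is $\frac12\ln\frac n{n-\delta+m}+O(1)$. The ZF-based algorithm of [1] attains it with unit weights from every input whose derived set has size $\delta$ (Theorem 3.3).

3) At unit weights, the output of that algorithm has an integer spectrum that depends only on $n,m,\delta$ (Proposition 3.2). For $\delta=n>m$ its rate is $m+1$, which is below the optimum by an unbounded factor when $m$ is fixed.

The closest earlier work concerns undirected networks, where the trade-off with robustness was studied in [2]–[4]. There, a zero forcing set of size $m$ limits the rate to $m+1$ and forces a noise level of order at least $n/m$ (Section V). For directed networks, [1] and [5] count the edges that can be added, while [7] optimizes synchronization without a controllability constraint. Our constructions draw on two known ideas. Extra states can make a spectrum realizable by a nonnegative matrix (Boyle and Handelman [9]), and a dominant real pole makes the tail of a rational function positively realizable (see O'Cinneide [10]). Here we must also control the number of nodes, the edge pattern and every weight.

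## II. Preliminaries and Problem Description

Let $G=(V,E)$ be a directed graph with $n\ge2$ nodes. An edge $(u,v)$ means that $v$ influences $u$. We call $u$ an *in-neighbor* of $v$, and $v$ an *out-neighbor* of $u$. We write $o_u$ for the number of out-neighbors of $u$. All implied constants are absolute.

### A. System Model

For positive edge weights $w$, the Laplacian is defined by $(L_wx)_u=\sum_v w(u,v)(x_u-x_v)$. Missing edges have weight zero, and $d_u=\sum_vw(u,v)$. With a set $V_\ell$ of $m\ge1$ leaders, the dynamics are
$$\dot x=-L_wx+Bu_{\rm in},$$
where the columns of $B$ are the unit vectors of the leaders.

Let the columns of $U$ be an orthonormal basis of $\mathbf 1^\perp$, and put $\bar L=U^TL_wU$. The spectrum of $L_w$ consists of $0$ and the eigenvalues $\lambda_2,\dots,\lambda_n$ of $\bar L$. The *convergence rate* and the *noise level* are
$$\rho=\min_{i\ge2}\operatorname{Re}\lambda_i,\qquad H=\int_0^\infty\|e^{-t\bar L}\|_F^2\,dt .$$
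The rate generalizes algebraic connectivity. The noise level is the steady-state mean squared distance from consensus when each node receives independent unit white noise [8].

### B. Strong Structural Controllability

The *dimension of SSCS*, $\gamma(G,V_\ell)$, is the minimum rank of $[B,\ L_wB,\ \dots,\ L_w^{n-1}B]$ over all positive $w$. The network is SSC if $\gamma=n$. A left eigenvector of $L_w$ that vanishes on $V_\ell$ annihilates this matrix.

**Definition** *(Zero Forcing).* Color the leaders black and the other nodes white. A black node with exactly one white in-neighbor *infects* that neighbor, which turns black. The final black set is the *derived set*. If it equals $V$, the leaders form a *zero forcing set*.

The size of the derived set is at most $\gamma(G,V_\ell)$ [11].

### C. Problem Formulation

Scaling up all weights improves both measures, so a gain limit is needed. Call $w$ *admissible* if $0<w\le1$ on $E$. This restricts only the weights at which performance is measured. Controllability is still required for all positive weights.

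**Problem.** Consider networks with $n$ nodes, $m$ leaders and admissible weights. Find the supremum $\rho^*(n,m)$ of $\rho$ subject to $\gamma=n$. For $m\le\delta\le n$, find the infimum of $H$ subject to $\gamma\ge\delta$.

Throughout, we put
$$q=n-\delta+m .$$

## III. Noise Robustness through Edge Augmentation

We first derive a spectral limit from the true dimension of SSCS. We then show that ZF-based augmentation meets it.

### A. A Spectral Limit Imposed by Controllability

**Lemma 3.1.** *If $\gamma(G,V_\ell)\ge\delta$ and $w$ is admissible, then for $0<t\le1/4$,*
$$1+\sum_{i=2}^ne^{-t\operatorname{Re}\lambda_i}\ \ge\ \sum_{i=1}^ne^{-t(i+10q)}.\tag{1}$$

*Proof.* For nonempty $T\subseteq V$, let $o_T(u)$ count the out-neighbors of $u$ in $T$. We claim that
$$\sum_{u\in T}e^{-o_T(u)/4}\ge e^{-q}.\tag{2}$$

Give each $v\in T$ an independent standard Gaussian vector $x_v\in\mathbb R^{q+1}$. By Wendel's theorem [12], the origin fails to be interior to the convex hull of $k\ge1$ such vectors with probability
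$$\Pr[\mathrm{Bin}(k-1,\tfrac12)\le q]\le2^q(3/4)^{k-1}\le e^{q-k/4}.$$
The final bound also holds for $k=0$. If (2) fails, the union bound gives a choice of vectors such that, for every $u\in T$, the origin is interior to the hull of the vectors of its out-neighbors in $T$.

Give the edges with tail outside $T$ weights so small that the principal Laplacian submatrix on $V\setminus T$ does not have eigenvalue 1. The equations $(Lx)_u=x_u$ for $u\notin T$ then determine vectors $x_u$ outside $T$.

For $u\in T$, the origin is a convex combination of the vectors of all its out-neighbors with strictly positive coefficients. Use these coefficients as weights. Then $(Lx)_u=x_u$ for every node $u$. The vectors span $\mathbb R^{q+1}$, so the eigenvalue 1 has geometric multiplicity at least $q+1$. Its left eigenvectors that vanish on the leaders span a space of dimension at least $q+1-m=n-\delta+1$. This contradicts $\gamma\ge\delta$ and proves (2).

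Now number the nodes so that $o_1\le\dots\le o_n$, and take $T=\{j,\dots,n\}$. Since $o_T(i)\ge o_i-j+1$,
$$\sum_{i\ge j}e^{-o_i/4}\ge e^{-q-(j-1)/4}\ge\sum_{i\ge j}e^{-(i+10q)/4}.$$
Call the terms on the left $y_i$ and those on the right $y_i'$. The function $f(y)=y^{4t}$ is concave, so $f(y_i)-f(y_i')\ge f'(y_i)(y_i-y_i')$. The numbers $f'(y_i)$ are positive and nondecreasing in $i$. Summation by parts gives
$$\sum_ie^{-to_i}\ge\sum_ie^{-t(i+10q)}.$$
Finally, $-L_w$ has nonnegative off-diagonal entries, so $[e^{-tL_w}]_{uu}\ge e^{-td_u}\ge e^{-to_u}$. Taking the trace gives (1). ∎

### B. Performance of ZF-based Augmentation

Suppose the derived set has size $\delta$. Number the leaders $1,\dots,m$, then the infected nodes in order of infection, and then the remaining nodes. For $m<j\le\delta$, let $p(j)<j$ be the node that infects $j$. These nodes are distinct.

Algorithm 1 of [1] returns the supergraph $G'$ in which node $i$ has an edge to every other node of
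$$O_i=V\setminus\{p(j):\ m<j\le\delta,\ j<i\}.$$
The same infections occur in $G'$, so $\gamma(G',V_\ell)\ge\delta$. Put
$$n_i=|O_i|=\min\{n,\ \max\{q,\ n+m+1-i\}\}.$$

**Proposition 3.2.** *With unit weights, $G'$ has Laplacian eigenvalues $0,n_2,\dots,n_n$. In particular, $\rho=m+1$ if $\delta=n>m$.*

*Proof.* We have $(Lx)_i=n_ix_i-\sum_{v\in O_i}x_v$. Put $y_i=x_i-x_{i+1}$. If $O_i=O_{i+1}$, then $(Lx)_i-(Lx)_{i+1}=n_{i+1}y_i$. Otherwise $O_i=O_{i+1}\cup\{p(i)\}$, and
$$(Lx)_i-(Lx)_{i+1}=n_{i+1}y_i-\sum_{p(i)\le j<i}y_j .$$
Thus $L$ acts triangularly on $\mathbb R^n/\langle\mathbf 1\rangle$, with diagonal $n_2,\dots,n_n$. ∎

This parallels Merris's theorem that threshold graphs have integer Laplacian spectra [13].

**Theorem 3.3.** *Every network with $\gamma\ge\delta$ and admissible weights satisfies*
$$H\ge\tfrac12\ln(n/q)-\tfrac32 .$$
*For every input whose derived set has size $\delta$, the graph $G'$ with unit weights satisfies*
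$$H\le\tfrac12\ln(n/q)+13 .$$

*Proof.* Schur's inequality gives $\|e^{-t\bar L}\|_F^2\ge\sum_{i\ge2}e^{-2t\operatorname{Re}\lambda_i}$. Hence $2H\ge\int_0^\infty\sum_{i\ge2}e^{-t\operatorname{Re}\lambda_i}dt$. Integrating (1) over $(0,1/4]$ yields
$$\frac14+2H\ge\sum_{i=1}^n\frac{1-e^{-(i+10q)/4}}{i+10q}\ge\ln\frac n{11q}-\frac14 .$$
This proves the lower bound.

For the upper bound, put $r_i=n-i+1$ and $B_i=\{v\in O_i:v<i\}$. Since $O_i$ contains $i,\dots,n$, we have $n_i=r_i+|B_i|$. Also $|B_i|\le q\le n_i$. For $x\perp\mathbf 1$ we have $\sum_{i\le v}x_ix_v=\frac12\|x\|^2$, and so
$$x^TLx=\sum_i\left(n_i-\tfrac12\right)x_i^2-\sum_i\sum_{v\in B_i}x_ix_v .$$
Use $2x_ix_v\le t_ix_i^2+x_v^2/t_i$ with $t_i=\max\{1,\sqrt{r_i/q}\}$. This gives
$$x^TLx\ge\sum_i(n_i-e_i)x_i^2,\qquad e_i=\tfrac12\Big(1+|B_i|t_i+\sum_{j>i}t_j^{-1}\Big).$$

We bound $e_i$ in two ways. First, $|B_i|t_i\le\sqrt{qn_i}$ and $\sum_{j>i}t_j^{-1}\le2\sqrt{qn_i}$, so $e_i\le2\sqrt{qn_i}$. Second, $e_i\le\frac12(r_i+|B_i|t_i)$. The right side equals $n_i/2$ if $t_i=1$. Otherwise $|B_i|t_i\le\sqrt{|B_i|r_i}\le n_i/2$. In both cases $e_i\le3n_i/4$.

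Therefore $S=(\bar L+\bar L^T)/2$ is positive definite. By interlacing and $n_i\ge\max\{q,r_i\}$,
$$\operatorname{tr}S^{-1}\le\sum_i\frac1{n_i-e_i}\le\sum_i\left(\frac1{n_i}+\frac{8\sqrt q}{n_i^{3/2}}\right)\le\ln\frac nq+25 .$$

It remains to use the known bound $H\le\frac12\operatorname{tr}S^{-1}$ (see [14]), which we verify. We have $H=\operatorname{tr}\Sigma$, where $\bar L\Sigma+\Sigma\bar L^T=I$. Multiplying by $\Sigma$ and taking traces gives $\operatorname{tr}(S\Sigma^2)=H/2$. By Cauchy–Schwarz, $H^2\le\operatorname{tr}(S\Sigma^2)\operatorname{tr}S^{-1}$. ∎

## IV. Convergence Rate through Weight Design

In this section, we prove the following theorem. We give the upper bounds first and then the matching constructions.

**Theorem 4.1.** *For $n\ge4$,*
$$\rho^*(n,1)=\Theta(\log\log n),\qquad\rho^*(n,m)=\Theta\!\left(\frac{m\log n}{\log m}\right)\quad(2\le m\le n).$$

### A. Upper Bounds

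**Proposition 4.2.** *If $\gamma\ge\delta$ and $w$ is admissible, then $\rho\le14q\ln n/\ln(2q)$.*

*Proof.* If $n\ge4q$, take $t=\ln(2q)/(14q)$ in (1). The first $4q$ terms on the right sum to at least 2, so $ne^{-t\rho}\ge1$. If $n<4q$, then $\rho\le\operatorname{tr}L_w/(n-1)\le n<4q$, while $\ln(2q)\le2\ln n$. ∎

One leader imposes a much stronger restriction.

**Definition** *(Chain Network).* A chain network has nodes $0,\dots,N$ and leader $N$. It contains all edges $(j,j+1)$, and its other edges have the form $(j,i)$ with $i<j$.

**Lemma 4.3.** *A network with one leader is SSC if and only if it is a chain network, up to relabeling.*

*Proof.* Chain networks are exactly those in which the leader is a zero forcing set, so they are SSC.

Conversely, suppose an SSC network has a nonempty final white set $W$. Every edge leaving $W$ ends at the node $b$ that became black last. By controllability, every node of $W$ has a path to $b$. Since the process has stopped, $b$ has at least two in-neighbors in $W$.

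Choose $\sigma\in\{\pm1\}^W$ that is not constant on these in-neighbors. Choose positive numbers $a_{uv}$ on the edges with tail in $W$ such that $\sum_u\sigma_ua_{ub}=0$. Let $M$ be the $W\times W$ matrix with off-diagonal entries $a_{uv}$ and with diagonal chosen so that $\sigma^TM=0$.

For large $\theta$, the vector $h=(\theta I-M)^{-1}(a_{ub})_{u\in W}$ is positive, because every node of $W$ reaches $b$. Put $h_b=1$ and $w(u,v)=a_{uv}h_v/h_u$ for $u\in W$. The $W\times W$ block of $L_w$ is then $\operatorname{diag}(h)^{-1}(\theta I-M)\operatorname{diag}(h)$. Hence $(\sigma_uh_u)_{u\in W}$, extended by zeros, is a left eigenvector of $L_w$. It vanishes at the leader, a contradiction. ∎

**Proposition 4.4.** *For $n\ge4$, $\rho^*(n,1)\le12000\ln(2+2\ln n)$.*

*Proof.* Consider a chain network with admissible weights, and write $L_w=D-A$ with $D=\operatorname{diag}(d_u)$. The matrix $(2^{v-u}A_{uv})$ is diagonally similar to $A$ and has row sums at most 3. Thus $(A^k)_{uu}\le3^k$, and Gershgorin's theorem gives $|\operatorname{Im}\lambda_i|\le3$.

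Put $c=1/12000$ and $\phi(z)=\exp(-e^{cz})$. We claim that for real $x$ and $k\ge1$,
$$(-1)^k\phi^{(k)}(x)/k!\ge-12^{-k}\phi(x).\tag{3}$$
The left side equals $\phi(x)c^kb_k$, where $\Lambda=e^{cx}$ and $\sum_kb_ky^k=\exp(\Lambda(1-e^{-y}))$. Differentiation gives
$$(k+1)b_{k+1}=\Lambda\sum_{j=0}^k\frac{(-1)^j}{j!}b_{k-j},\qquad b_0=1.$$
If $b_j\ge2b_{j-1}$ for $1\le j\le k$, this alternating sum is at least $b_k/2$. By induction, $b_k\ge2b_{k-1}>0$ for $1\le k\le\Lambda/4$. For $k>\Lambda/4$, Cauchy's estimate on $|y|=1$ gives $|b_k|\le e^{(e-1)\Lambda}\le1000^k$. This proves (3).

Expanding the resolvent in the Cauchy integral for $\phi(D-A)$ over a large circle gives
$$\operatorname{tr}\phi(L_w)=\sum_{k\ge0}\ \sum_{u_0,\dots,u_k=u_0}(-1)^k\phi[d_{u_0},\dots,d_{u_k}]\prod_{j<k}A_{u_ju_{j+1}},$$
where brackets denote divided differences. Apply the mean value theorem for divided differences, (3), and the fact that $\phi$ decreases on $\mathbb R$. Each signed divided difference with $k\ge1$ is then at least $-12^{-k}\phi(d_u)$, where $u$ has the least degree on the walk.

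The closed walks of length $k$ through $u$ have total weight at most $k3^k$. Since $d_j\le j+1$,
$$\operatorname{tr}\phi(L_w)\ge\Big(1-\sum_{k\ge1}k4^{-k}\Big)\sum_u\phi(d_u)\ge\tfrac{20}9\phi(4)\ge2\phi(0).$$
On the other hand, $|\operatorname{Im}\lambda_i|\le3$ implies $|\phi(\lambda_i)|\le\exp(-\frac12e^{c\rho})$ for $i\ge2$. Hence $n\exp(-\frac12e^{c\rho})\ge\phi(0)=1/e$. ∎

### B. Moving the Zeros of a Polynomial

Both constructions replace a polynomial by one whose zeros are far away, while keeping their ratio close to 1. The truncated logarithm used below is the device behind Weierstrass's elementary factors. We write $\|\cdot\|$ for the sum of the absolute values of the coefficients. This norm is submultiplicative.

**Lemma 4.5.** *Let $\Delta(s)=\prod_{i=1}^N(1-\mu_is)$ have real coefficients, where $N\ge1$. Suppose that $\sum_i|\mu_i|^K\le1/100$ for an integer $K\ge1$. Then there is a real polynomial $T$ of degree at most $10N8^K$, with no zero in $|s|\le4$, such that $T/\Delta=\sum_jF_js^j$ satisfies*
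$$F_0=1,\qquad F_1=0,\qquad\sum_{j\ge1}|F_j|\le\frac1{20},\qquad\max_{j\ge1}|F_j|\le\frac1{20K}.$$

*Proof.* Put $\tau_j=\sum_i\mu_i^j$ and
$$g=-\sum_{j=1}^K\frac{\tau_js^j}j,\qquad f=\sum_{j>K}\frac{\tau_js^j}j,$$
so that $e^g/\Delta=e^f$. Since $|\mu_i|\le e^{-1/K}$, we have $\sum_{j>K}|\mu_i|^j/j\le|\mu_i|^K$. Thus $\|f\|\le1/100$ and $\|e^f-1\|\le1/50$.

The coefficients of $e^f$ in degrees $1,\dots,K$ vanish. For $j>K$, the identity $(e^f)'=f'e^f$ bounds the $j$th coefficient in absolute value by $\|e^f\|/(100j)\le1/(50K)$.

Let $\Lambda=2N8^K$. Then $\|g\|\le\Lambda$, and $|g|\le\Lambda$ on $|s|\le8$. Let $T$ be the Taylor polynomial of $e^g$ of degree $5\Lambda$. By Cauchy's estimate, the absolute values of the omitted terms sum to at most $e^\Lambda2^{-5\Lambda}\le e^{-2\Lambda}$ on $|s|\le4$. There $|e^g|\ge e^{-\Lambda}$, so $T$ has no zero. Finally,
$$\|T/\Delta-e^f\|\le e^{-2\Lambda}\|e^{f-g}\|\le\frac1{50K},$$
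and this difference is $O(s^2)$. ∎

### C. Fast Networks with One Leader

**Proposition 4.6.** *For every integer $k\ge0$ there is $N_k\le\exp(O(4^k))$ such that $\rho^*(n,1)\ge5/4+k/16$ for all $n>N_k$.*

*Proof.* We use chain networks with $w(j,j+1)=1$.

*Characteristic polynomials.* Let $p_j$ be the leading $j\times j$ minor of $L_w-zI$, with $p_0=1$. Let $L^{(j)}$ be the Laplacian of the subnetwork induced by $0,\dots,j$, and write $\det(L^{(j)}-zI)=-z\chi_j$. Expansion along the last row gives
$$-z\chi_j=-zp_j+\sum_{i<j}w(j,i)(p_j-p_i),\qquad p_{j+1}=p_j-z\chi_j .$$
Consequently,
$$\chi_j=p_j+\sum_{i<j}c_{j,i}\chi_i,\qquad c_{j,i}=\sum_{i'\le i}w(j,i').\tag{4}$$

Two operations follow from (4). Let $j$ be the current last node and $\kappa$ its total outgoing weight.

- Appending a node $j+1$ that copies the weights $w(j,i)$, $i<j$, gives $\chi_{j+1}=(1+\kappa-z)\chi_j$.
- Adding $\epsilon_i$ to each $c_{j,i}$ adds $\sum_i\epsilon_i\chi_i$ to $\chi_j$.

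*The invariant.* For a network on $0,\dots,N$, put $\kappa=\sum_iw(N,i)$ and $y=1+\kappa-z$. Call the network *good* if its weights are admissible and

(i) $8^{-N}\le w(N,i)\le1-8^{-N}$ for all $i<N$;

(ii) $\chi_N=(y-\frac14)\prod_{i=1}^{N-1}(y-y_i)$ with $|y_i|\le\frac18$.

A good network has rate $\kappa+3/4$. The network with $N=2$ and $w(1,0)=w(2,0)=w(2,1)=1/4$ is good, since $\kappa=1/2$ and $\chi_2=(\frac54-z)(\frac32-z)$.

We show that adding $M=10^8N^4$ nodes to a good network can produce a good network with $\kappa$ increased by $1/16$.

*The target polynomial.* Apply Lemma 4.5 with $\mu_i=4y_i$ and $K=\lceil\log_2(100N)\rceil$. Then $\deg T\le M$. Define
$$\chi=\left(y-\tfrac3{16}\right)y^{N+M-1}\,T\!\left(\tfrac1{4y}\right).$$
Apart from $3/16$, its zeros have modulus at most $1/16$. It therefore has the form (ii) in the variable $y+1/16$.

With $s=1/(4y)$,
$$\frac{\chi}{y^M\chi_N}=\frac{1-3s/4}{1-s}\sum_jF_js^j=1+\sum_{k\ge1}a_ky^{-k},\qquad4^ka_k=\tfrac14\sum_{j<k}F_j+F_k .$$
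Thus $a_1=1/16$ and $0.2\le4^ka_k\le0.3$. It follows that
$$4^{-k}/8\le a_k-a_{k+1}\le1/8.\tag{5}$$

*Realizing the target.* Append $M$ nodes by copying, so that $\chi_{N+j}=y^j\chi_N$. Then
$$\chi=\chi_{N+M}+\sum_{k=1}^Ma_k\chi_{N+M-k}+r,\qquad r=\chi_N\sum_{k>M}a_ky^{M-k}.$$
The remainder $r$ is a polynomial in $y$ of degree $N-1$ with leading coefficient $a_{M+1}$, and $\|r\|\le2^N4^{-M}$. Write $r=\sum_{i<N}\epsilon_i\chi_i$.

Each $\chi_i$ with $i<N$ is monic in $y$, so $\epsilon_{N-1}=a_{M+1}$. By Gershgorin's theorem its zeros have modulus at most $4N$, so $\|\chi_i\|\le(5N)^N$. Successively removing leading terms gives
$$|\epsilon_i|\le2^N(5N)^{N^2}4^{-M}\le8^{-N}/4 .$$

Use the second operation to make the last polynomial equal to $\chi$. With $\epsilon_{-1}=0$, the last node now has weight

- $w(N,i)+\epsilon_i-\epsilon_{i-1}$ on each node $i<N$;
- $a_{M-j}-a_{M-j+1}$ on node $N+j$, for $0\le j<M$.

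By (i), (5) and the bound on $\epsilon_i$, these weights satisfy (i) with $N+M$ in place of $N$. Their sum is $\kappa+a_1=\kappa+1/16$. The new network is therefore good.

After $k$ steps, the rate is $5/4+k/16$ and $\ln N=O(4^k)$. Appending further copies reaches any larger size without reducing the rate. ∎

### D. Fast Networks with Several Leaders

Additional leaders can exchange information with every node. This allows all slow eigenvalues to be removed in one step.

**Proposition 4.7.** *There is an absolute constant $c_1$ with the following property. Let $h=m-1\ge1$, and let $d\ge4h$ be an integer. If $n\ge m^{c_1d/h}$, then $\rho^*(n,m)\ge3d/4$.*

*Proof.* Put $\varepsilon=h/(4d)$, $\mu=1-\varepsilon$ and $\sigma=1-2\varepsilon$.

*Step 1: Reduction to a Markov chain.* We construct a stochastic matrix $P$ whose states represent groups of nodes. The *hub* state $C_0$ has $h$ nodes, a *wide* state has $d$ nodes, and a *single* state has one. For $a\ne b$, each node of $a$ gives weight $dP_{ab}/|b|$ to each node of $b$. These weights are at most 1 provided that
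$$P_{aC_0}\le4\varepsilon,\qquad P_{ab}\le1/d\quad\text{for single }b\ne a.\tag{6}$$

The Laplacian acts as $d(I-P)$ on vectors that are constant on groups. It acts as the scalar $d(1-P_{aa})$ on zero-sum vectors supported on group $a$. Our wide states will have $P_{aa}=0$, and the hub will have $P_{C_0C_0}\le2\varepsilon\le1/8$. The rate is therefore at least $3d/4$ if all eigenvalues of $P$, except a simple eigenvalue 1, have modulus at most $1/4$.

*Step 2: The single states.* Let $a_i=h$ for even $i$ and $a_i=h-1/4$ for odd $i$. Introduce single states $b_1,\dots,b_d$ with
$$P_{b_iC_0}=\frac{a_i}d,\qquad P_{b_ib_j}=\frac1{2d}\ \ (j<i),\qquad P_{b_ib_i}=\mu_i:=1-\frac{a_i}d-\frac{i-1}{2d}.$$
Then $1/4\le\mu_i\le1-3\varepsilon-(i-1)/(2d)$.

Let $Q_0$ be the restriction of $P$ to these states. Forward substitution gives
$$[(I-sQ_0)^{-1}\mathbf 1]_i=\frac1{1-\mu_is}\prod_{j<i}\frac{1-(\mu_j-\frac1{2d})s}{1-\mu_js}.$$
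For $j<i$, the number $d(\mu_j-\mu_i)$ is neither $0$ nor $1/2$. So the $i$th function has a pole at $1/\mu_i$ that the earlier ones lack, and the functions are linearly independent. By Cayley–Hamilton,
$$W=[\mathbf 1,\ Q_0\mathbf 1,\ \dots,\ Q_0^{d-1}\mathbf 1]$$
is invertible. Its entries lie in $[0,1]$, and $4dQ_0$ is integral, so $|\det W|\ge(4d)^{-d^2/2}$. By Cramer's rule, the entries of $W^{-1}$ have modulus at most $(4d)^{d^2}$.

*Step 3: A spread-out left eigenvector.* Let $R=12d^2$. Add a single state $\star$ and wide states $A_1,\dots,A_{2R}$, with the following transitions.

- From $\star$, stay with probability $\mu$, and otherwise move to $A_1$.
- From $A_j$ with $j<R$, move to $A_{j+1}$.
- From $A_j$ with $R\le j<2R$, move to $A_{j+1}$ with probability $\mu^2$, and otherwise to the hub.
- From $A_{2R}$, move to a uniformly chosen $b_i$.

All transitions so far satisfy (6). Let $Q$ be the restriction of $P$ to $\star$, the $A_j$ and the $b_i$. The equation $\pi Q=\mu\pi$ has the positive solution
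$$\pi_{A_j}=\beta\mu^{|j-R|},\qquad\pi_\star=\frac{\beta\mu^R}\varepsilon,\qquad(\mu-\mu_i)\pi_{b_i}=\frac{\beta\mu^R}d+\frac1{2d}\sum_{j>i}\pi_{b_j}.$$
Summing the last equations and using $a_i/d\ge3\varepsilon$ gives $\sum_i\pi_{b_i}\le\beta\mu^R/(2\varepsilon)$. Also, $\mu^R/\varepsilon\le4de^{-3d}\le1/(2d)$.

Normalize so that $\pi\mathbf 1=1$. Then $1/(2R+1)\le\beta\le1$, and
$$e^{-O(d^2)}\le\pi_b\le\frac1{2d}\quad\text{for every single state }b.\tag{7}$$

*Step 4: The target return time.* Take $K=\lceil\varepsilon^{-1}\ln(200h)\rceil$. Then
$$\sum_i(\mu_i/\sigma)^K\le e^{-\varepsilon K}\sum_{j\ge0}e^{-jK/(2d)}\le\frac{1+h/2}{200h}\le\frac1{100}.$$
Apply Lemma 4.5 to the numbers $\mu_i/\sigma$ and rescale the variable. With $\Delta=\prod_i(1-\mu_is)$, we obtain a polynomial $T$ of degree at most $M=10d8^K$, with no zero in $|s|\le4$, such that $T/\Delta=\sum_jF_j\sigma^js^j$. Define
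$$\sum_{t\ge0}S_ts^t=\frac{T(s)}{(1-\mu s)\Delta(s)},\qquad\text{so that}\qquad S_t=\mu^t\sum_{j\le t}F_j(\sigma/\mu)^j .$$
We have $S_0=1$ and $0.95\mu^t\le S_t\le1.05\mu^t$. Moreover, $S_t-S_{t+1}=\varepsilon S_t-F_{t+1}\sigma^{t+1}$ and $|F_{t+1}|\le\varepsilon/20$. Therefore
$$0\le1-S_{t+1}/S_t\le2\varepsilon.\tag{8}$$
We will make $S_t$ the probability that the return time to the hub exceeds $t$.

*Step 5: Realizing the tail.* Let $\alpha=(T/\Delta)(1/\mu)\in[0.95,1.05]$ and $e_t=S_t-\alpha\mu^t$. Then $|e_t|\le\sigma^t$. The product
$$\Delta\sum_te_ts^t=\frac{T-\alpha\Delta}{1-\mu s}$$
is a polynomial of degree less than $M$. Hence $(e_t)_{t\ge M}$ obeys the recurrence given by the characteristic polynomial of $Q_0$.

Put $J=M+c_0d^4$ for a large absolute integer $c_0$, and set
$$\eta=(e_J,\dots,e_{J+d-1})W^{-1}.$$
By Cayley–Hamilton, $\eta Q_0^t\mathbf 1=e_{J+t}$ for all $t\ge0$. By (7), if $c_0$ is large enough,
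$$|\eta_i|\le d(4d)^{d^2}e^{-c_0d^3/4}\mu^J\le\tfrac12\mu^J\pi_{b_i}.$$
Extend $\eta$ by zeros and put $\nu=\alpha\mu^J\pi+\eta$. Then
$$0\le\nu\le2S_{J-1}\pi,\qquad\nu Q^t\mathbf 1=S_{J+t}\quad(t\ge0).\tag{9}$$

*Step 6: Closing the loop.* Add wide states $C_1,\dots,C_{J-1}$. From $C_t$, for $0\le t<J$, move to the hub with probability $1-S_{t+1}/S_t$. If $t<J-1$, the remaining probability goes to $C_{t+1}$. From $C_{J-1}$, move to each state $b$ of $Q$ with probability $\nu_b/S_{J-1}$.

By (7)–(9), $P$ is stochastic and satisfies (6). Its return time $\tau$ to the hub satisfies $\Pr[\tau>t]=S_t$. Deleting the hub leaves a matrix that is triangular in a suitable order, with nonzero diagonal entries $\mu,\mu_1,\dots,\mu_d$. The Schur complement formula gives
$$\det(I-sP)=(1-\mu s)\Delta(s)\,(1-\mathbb Es^\tau)=(1-s)T(s),$$
because $1-\mathbb Es^\tau=(1-s)\sum_tS_ts^t$. By Step 1, the rate is at least $3d/4$.

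*Step 7: Size and controllability.* The network has $O(d^58^K)$ nodes. Since $K=O((d/h)\ln m)$ and $\ln d\le\ln h+d/h$, this is at most $m^{c_1d/h}$ for an absolute constant $c_1$. To reach exactly $n$ nodes, add nodes with unit edges to all of $A_1$. Each contributes the eigenvalue $d$.

Without the $h$ hub nodes, the graph is acyclic. Order the other nodes $v_1,v_2,\dots$ so that all edges among them point forward. Add the edges $(v_{i+1},v_i)$ with a small positive weight, and make the hub nodes and $v_1$ the leaders. Each $v_i$ then infects $v_{i+1}$, so the network is SSC with $m$ leaders. Let the added weights tend to zero. Continuity of eigenvalues proves the proposition. ∎

*Proof of Theorem 4.1.* For $m=1$, combine Propositions 4.4 and 4.6.

For $m\ge2$, Proposition 4.2 with $q=m$ gives the upper bound. For the lower bound, put $h=m-1$ and $d=\lfloor h\ln n/(c_1\ln m)\rfloor$. If $d\ge4h$, apply Proposition 4.7. Otherwise $\ln n/\ln m=O(1)$, and Proposition 3.2 supplies an SSC network with rate at least $m$. ∎

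## V. Comparison with Undirected Networks

Suppose an undirected network has symmetric admissible weights and a zero forcing set of size $m<n$. The first infecting node has at most $m$ neighbors. Fiedler's bound $\rho\le\frac n{n-1}\min_ud_u$ [15] then gives $\rho\le m+1$.

Each node also has at most $m$ neighbors that precede it in the order of infection, so $\operatorname{tr}L_w\le2mn$. Consequently $H=\frac12\sum_{i\ge2}\lambda_i^{-1}\ge(n-1)^2/(4mn)$. The table compares these limits with the directed results for $\delta=n>m$.

| Network | Rate $\rho$ | Noise level $H$ |
|---|---|---|
| Undirected, with a zero forcing set | at most $m+1$ | at least $(n-1)^2/(4mn)$ |
| Directed ZF augmentation, unit weights | $m+1$ | $\frac12\ln(n/m)+O(1)$ |
| Directed SSC optimum, $m=1$ | $\Theta(\log\log n)$ | $\frac12\ln n+O(1)$ |
| Directed SSC optimum, $m\ge2$ | $\Theta(m\log n/\log m)$ | $\frac12\ln(n/m)+O(1)$ |

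In the last two rows, the two measures are optimized separately.

**Remark 5.1.** Each fast network of Section IV has a zero forcing set, so it is a spanning subgraph of its own ZF augmentation. Thus weakening links in an augmented network can multiply its rate by an unbounded factor. This concerns the asymptotic rate only. We make no claim about transients, and the constructions need very large $n$.

## VI. Conclusion

For directed networks with weights in $(0,1]$, we determined the optimal noise level up to an additive constant for every required dimension of SSCS. We also determined the optimal convergence rate of SSC networks up to a constant factor for every number of leaders. ZF-based augmentation at unit weights is essentially optimal for noise, but it can fall short of the best rate by an unbounded factor.

Two questions remain open. Our rate upper bounds cover unweighted networks, but we do not know whether unit weights can attain them for fixed $m$. For partial controllability, Propositions 3.2 and 4.2 place the optimal rate between $q$ and $14q\ln n/\ln(2q)$, and we have not closed this gap in general.
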